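# On the Stability of Graph Convolutional Neural Networks without Smoothness or Eigengaps: A Sharp Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph convolutional neural networks (GCNNs) are built from spectral filters, and their guarantees against edge perturbations require either a smooth frequency response or a gap in the spectrum. For worst-case signals, some such requirement is unavoidable. We show that both can be dropped for the expected embedding perturbation introduced by Zhang et al. On every sparse graph with $n$ vertices, flipping any $m$ edges changes any $[0,1]$-valued filter of total variation $V$ by $O((V^2mn^2)^{1/3})$ in trace norm, even if the filter is discontinuous. Consequently, the expected embedding perturbation is at most a constant times the signal energy in the leading $(V^2mn^2)^{1/3}$ principal components. A construction on graphs of bounded degree shows that this law is sharp simultaneously in $n$, $m$, $V$ and the spectrum of the second-moment matrix. For Gaussian signals, the guarantee extends to multilayer GCNNs if and only if the activation is odd. It holds for Tanh and fails for ReLU.

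## 1 Introduction

A GCNN processes node features by alternating graph filters with pointwise nonlinearities. The filters should distinguish nearby graph frequencies, and their outputs should change little when a few edges are wrong. Stability theory presents these goals as conflicting [2]. Its bounds grow with the slope of the frequency response, and for an ideal band-pass filter they say nothing unless the spectrum avoids the cutoffs.

Zhang, Kenlay, Zhang, Cucuringu and Dong [1] argued that worst-case signals give too pessimistic a picture. They averaged over signals with second-moment matrix $\mathbf K$ and showed that a filter perturbation $\mathbf E_g$ then costs exactly $\langle\mathbf K,\mathbf E_g^T\mathbf E_g\rangle$. They expanded this quantity in terms of the perturbed edges for two linear filters. This leaves open how large it can be for a general filter and a given edge budget, and whether averaging changes *which* filters are stable.

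In this paper, we answer both questions. The relevant parameter is the total variation of the filter, which counts its transitions and ignores how steep they are. Our contributions are the following.

*A sharp law for graph filters (Section 3.1).* We determine, up to constant factors, the largest expected embedding perturbation on sparse graphs. It is the signal energy in the leading $(V^2mn^2)^{1/3}$ principal components. On graphs of average degree $\Delta$, the upper bound loses only a factor of order $\log^{1/3}(2+\Delta)$.

*A dichotomy for multilayer GCNNs (Section 3.2).* Networks with odd activations inherit the upper bound. For every other activation, deleting one edge can change a constant fraction of the output of a two-layer network.

*A structural interpretation (Sections 4 and 5).* We exhibit the mechanism that attains the bound, show that the law fails for real edge weights, and derive the budget that any attack needs.

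**Related work.** Stability bounds for deterministic perturbations [2, 3, 4] and random edge losses [5] assume a regular frequency response. The framework of [1] has since been applied to signed adjacency and Laplacian filters [6]. Bounds for spectral projections and spectral clustering assume an eigengap [7, 8, 9]. We know of no earlier bound that saves a power of $n$ over the trivial estimate $\|\mathbf E_g\|_F^2\le n$ for all graphs and all cutoffs, even for one edge and an ideal low-pass filter.

Our upper bound combines two established ideas. First, rational functions approximate jumps efficiently [10] and preserve low-rank updates [11]. This is used in [12] to update the matrix sign function when there is a gap. Second, integrality limits how tightly eigenvalues can cluster, as in Mahler's discriminant inequality [13] and Lück approximation [14, 15].

Our lower bound is related to Anderson's orthogonality catastrophe [16, 17], where the analogous quantity grows logarithmically with the system size. It borrows geometrically graded energy scales from Wilson [18]. It also borrows the device of raising an exponentially small number to a high power from Mignotte [19], which was applied to nonsymmetric integer matrices in [20].

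## 2 Preliminaries and problem formulation

### 2.1 Notation and definitions

**Graphs and Graph Signals.** Let $\mathcal G$ and $\mathcal G_p$ be simple undirected graphs on the same $n$ vertices. We assume that they differ in at most $m\ge1$ edges and have average degree at most $\Delta$, where $\Delta\ge1$. Put $\Lambda=\log(2+\Delta)>1$.

A random signal $X\in\mathbb R^n$ has second-moment matrix $\mathbf K=\mathbb E[XX^T]$, with eigenvalues $\kappa_1\ge\dots\ge\kappa_n$. For real $k>0$, the energy in its leading $k$ principal components is
$$\|\mathbf K\|_{(k)}=\sum_{j\le\min(n,\lceil k\rceil)}\kappa_j .$$
Note that $\|\mathbf K\|_{(ak)}\le\lceil a\rceil\|\mathbf K\|_{(k)}$.

**Graph Filters.** The shift operator $\mathbf S$ is the adjacency matrix $\mathbf A$, the Laplacian $\mathbf D-\mathbf A$, or the normalized adjacency matrix $(\mathbf D+\mathbf I)^{-1/2}(\mathbf A+\mathbf I)(\mathbf D+\mathbf I)^{-1/2}$. Here $\mathbf D$ is the degree matrix. For $V\ge1$, let $\mathcal F_V$ be the class of functions $g:\mathbb R\to[0,1]$ of total variation at most $V$. It contains every ideal filter with at most $V$ cutoffs. Other bounded filters reduce to this range by an affine rescaling.

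We write $\mathbf E_g=g(\mathbf S)-g(\mathbf S_p)$. Its singular values are $\mu_1\ge\dots\ge\mu_n$, and its trace norm is $\|\mathbf E_g\|_*=\sum_j\mu_j$. If $g\in\mathcal F_V$, then $\mu_1\le1$.

**Graph Convolutional Neural Networks.** As in [1], the layers are
$$X^{(l)}=\sigma\big(g(\mathbf S)X^{(l-1)}\mathbf\Theta^{(l)}\big),\qquad \mathbf\Theta^{(l)}\in\mathbb R^{d_{l-1}\times d_l}.$$
The activation $\sigma$ is $C_\sigma$-Lipschitz and satisfies $\sigma(0)=0$. The embedding $X_p^{(l)}$ uses $\mathbf S_p$ with the same input and weights.

### 2.2 Problem formulation

The expected embedding perturbation of a filter is $\mathbb E\|\mathbf E_gX\|^2=\langle\mathbf K,\mathbf E_g^T\mathbf E_g\rangle$ [1, Theorem 1]. We study its extreme value.

**Definition 1.** Fix the type of shift operator. Let $\mathcal R(n,m,V,\Delta,\kappa)$ be the supremum of $\mathbb E\|\mathbf E_gX\|^2$ over all pairs of graphs as above, all $g\in\mathcal F_V$, and all signal distributions whose second-moment matrix has eigenvalues $\kappa$.

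**Remark 1.** The graph, the filter and the perturbation may be chosen with full knowledge of $\mathbf K$. Only the realization of $X$ is hidden.

**Remark 2.** The worst-case analogue is trivial. Let $\mathcal G$ be the $n$-cycle, delete one edge, and take $\mathbf S=\mathbf A$ and $g=1_{(-\infty,2)}$. Then $g(\mathbf S)=\mathbf I-\mathbf 1\mathbf 1^T/n$ and $g(\mathbf S_p)=\mathbf I$, so $\|\mathbf E_g\|=1$ for every $n$.

## 3 Embedding Stability without Smoothness or Eigengaps

We treat filters in Section 3.1 and multilayer networks in Section 3.2. Throughout,
$$k_*=(V^2mn^2)^{1/3}.$$

### 3.1 Stability Analysis of Graph Filters

**Theorem 1 (Stability of Filters of Bounded Variation).** *For every pair of graphs as above and every $g\in\mathcal F_V$,*
$$\|\mathbf E_g\|_F^2\le\|\mathbf E_g\|_*\le450\,\Lambda^{1/3}k_*. \tag{1}$$
*Consequently, for every signal distribution,*
$$\mathbb E\|\mathbf E_gX\|^2\le\sum_j\mu_j^2\kappa_j\le451\,\|\mathbf K\|_{(\Lambda^{1/3}k_*)}. \tag{2}$$

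For $g=1_{(-\infty,t]}$, inequality (1) is a perturbation bound for spectral subspaces with no gap hypothesis. After one edge flip in a sparse graph, the two spectral projections differ by $O(n^{2/3})$ in trace norm, wherever the cutoff lies. The proof is in Appendix B.1. None of the exponents can be improved.

**Theorem 2 (Matching Lower Bound).** *There are absolute constants $c>0$ and $n_0$ such that the following holds for each of the three shift operators. For all $n\ge n_0$, $m\ge1$ and $V\ge1$, there are two $n$-vertex graphs of maximum degree at most $32$ that differ in at most $m$ edges, and a $\{0,1\}$-valued $g\in\mathcal F_V$, with*
$$\|\mathbf E_g\|_F^2\ge c\min(n,k_*).$$
*Moreover, for every spectrum $\kappa$, some $\mathbf K$ with that spectrum satisfies $\langle\mathbf K,\mathbf E_g^T\mathbf E_g\rangle\ge c\|\mathbf K\|_{(k_*)}$.*

The proof is in Appendices B.2 and B.3. The two theorems give our main conclusion.

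**Corollary 1 (Cube-Root Law).** *For fixed $\Delta\ge32$ and all $n\ge n_0$,*
$$\mathcal R(n,m,V,\Delta,\kappa)=\Theta\big(\|\mathbf K\|_{(k_*)}\big),$$
*uniformly in $n,m,V,\kappa$. In particular, for $\mathbf K=\mathbf I$, the relative perturbation $\mathcal R/n$ tends to zero if and only if $V^2m=o(n)$.*

Thus sharp cutoffs are compatible with stability on average. What stability limits is the number of frequency bands, and the limit is of order $\sqrt{n/m}$.

### 3.2 Stability Analysis of Multilayer GCNNs

For one layer, (2) carries over to any Lipschitz activation. With more layers, the network might concentrate its hidden features in the few directions where $\mathbf E_g$ is large. The parity of the activation decides whether it can.

**Theorem 3 (Stability of $L$-layer GCNNs).**

*(a) Let $\sigma$ be odd, let $g\in\mathcal F_V$, and let the input columns be independent $\mathcal N(0,\mathbf K)$ signals. Put $\bar d=\max_{l<L}d_l$ and $\Gamma=\prod_{l=1}^LC_\sigma\|\mathbf\Theta^{(l)}\|$. Then*
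$$\mathbb E\|X^{(L)}-X_p^{(L)}\|_F^2\le\bar dL^2\Gamma^2\sum_j\mu_j^2\kappa_j\le451\,\bar dL^2\Gamma^2\|\mathbf K\|_{(\Lambda^{1/3}k_*)}.$$

*(b) Suppose that $\sigma$ is not odd. Take the graphs and filter of Remark 2 and the input $\mathcal N(0,\mathbf I)$. There is a two-layer network of width one, with weights independent of $n$, such that*
$$\lim_{n\to\infty}\tfrac1n\,\mathbb E\|X^{(2)}-X_p^{(2)}\|^2>0.$$

The proof is in Appendix B.4. For white Gaussian signals on sparse graphs, one edge flip therefore costs a fixed Tanh network $O(n^{2/3})$, while it can cost a fixed ReLU network $\Omega(n)$.

**Remark 3.** The multilayer bound in [1, Theorem 2] contains the worst-case term $\|\mathbf E_g\|^2\operatorname{tr}\mathbf K$, which part (a) avoids. That bound is stated with a factor linear in $L$, but $L^2$ is necessary. Delete the edge of a two-vertex graph, and take $\mathbf S=\mathbf A$, $g(\pm1)=1$, $g(0)=1-\varepsilon$, the identity activation and unit weights. The expected perturbation is $(1-(1-\varepsilon)^L)^2\operatorname{tr}\mathbf K\sim L^2\varepsilon^2\operatorname{tr}\mathbf K$ as $\varepsilon\to0$. We do not use that bound.

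## 4 A Structural Interpretation

By interlacing, one edge flip changes the number of eigenvalues above a cutoff by $O(1)$. Nevertheless, many eigenvectors can change sides, because crossings in opposite directions cancel in this count. The following proposition is the heart of Theorem 2.

**Proposition 1.** *There is an integer $s_0$ such that, for all integers $s\ge s_0$ and $q\ge1$, there exist:*

- *symmetric integer matrices $\mathbf M_+$ and $\mathbf M_-$ of order at most $280s^3q^2$, with absolute row sums at most $16$, that differ in one diagonal entry;*
- *a step function $\chi:\mathbb R\to\{0,1\}$ with $q$ jumps;*
- *$s^2q^2$ orthonormal vectors $\psi$, each satisfying $\|(\chi(\mathbf M_+)-\chi(\mathbf M_-))\psi\|\ge0.8$.*

The next two remarks explain the construction.

**Remark 4 (A cascade across scales).** Take a path on $k$ vertices with a loop of weight $\gamma=\pm1$ at its last vertex. Attach a leaf to vertex $j$ by an edge of weight $\sqrt{w_j}$, where $w_j=100^{-k-j}$. Each leaf carries a mode with frequency of order $w_j$, and the signs of these frequencies alternate along the path. Changing $\gamma$ reverses every sign. Hence $g=1_{(0,\infty)}$ has $\|\mathbf E_g\|_F^2\ge0.64k$ on only $2k$ vertices, as verified at the end of Appendix B.2. Theorem 1 is therefore false for real weights, and it cannot follow from sparsity and low rank alone.

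**Remark 5 (The cost of a scale).** With bounded integer weights, weak couplings must be built from vertices. Ordinary exponential decay needs about $j$ vertices for the $j$-th scale. Our construction places the cutoff exponentially close to a frequency at which a small subgraph blocks transmission, and then repeats that subgraph. Each of $s^2q$ scales then costs only $O(sq)$ vertices, and the same vertices serve all $q$ cutoffs.

## 5 Consequences for Adversarial Edge Perturbation

The attack `Prob-PGD` of [1] seeks $m$ edge flips that maximize $\langle\mathbf K,\mathbf E_g^T\mathbf E_g\rangle$. Theorem 1 limits what any algorithm can achieve on this objective.

**Corollary 2.** *Let $g\in\mathcal F_V$ and $n_{\rm eff}=\operatorname{tr}\mathbf K/\kappa_1$. An attack that achieves $\mathbb E\|\mathbf E_gX\|^2\ge\varepsilon\,\mathbb E\|X\|^2$ must flip*
$$m\ge\frac{(\varepsilon\,n_{\rm eff}/902)^3}{V^2n^2\Lambda}$$
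*edges.*

Indeed, the right side of (2) is at most $902\,\kappa_1\Lambda^{1/3}k_*$. For white signals on sparse graphs, corrupting a fixed fraction of the energy thus takes $\Omega(n/V^2)$ flips. Theorem 2 shows that, on some graphs and filters, $\lceil n/V^2\rceil$ flips suffice for a small fixed fraction.

## 6 Conclusion

We determined the expected embedding perturbation of filters of bounded variation on sparse graphs, and identified the activations for which the guarantee passes to deep networks. The constants are large, so the results describe scaling and are not numerical certificates for small graphs. Two questions remain: whether the factor $\Lambda^{1/3}$ is needed for dense graphs, and how far Theorem 3(a) extends beyond Gaussian inputs.

## References

[1] N. Zhang, H. Kenlay, L. Zhang, M. Cucuringu, X. Dong. On the stability of graph convolutional neural networks: A probabilistic perspective. NeurIPS, 2025. arXiv:2506.01213.

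[2] F. Gama, J. Bruna, A. Ribeiro. Stability properties of graph neural networks. *IEEE Trans. Signal Process.* 68, 2020.

[3] R. Levie, E. Isufi, G. Kutyniok. On the transferability of spectral graph filters. SampTA, 2019.

[4] H. Kenlay, D. Thanou, X. Dong. Interpretable stability bounds for spectral graph filters. ICML, 2021.

[5] Z. Gao, E. Isufi, A. Ribeiro. Stability of graph convolutional neural networks to stochastic perturbations. arXiv:2106.10526.

[6] N. Zhang, L. Zhang. Stability analysis of signed graphs under structural perturbations. arXiv:2610.30444.

[7] C. Davis, W. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7, 1970.

[8] P. Tran, V. Vu. Davis–Kahan theorem under a moderate gap condition. arXiv:2510.22393.

[9] P. Peng, Y. Yoshida. Average sensitivity of spectral clustering. arXiv:2006.04094.

[10] D. Newman. Rational approximation to $|x|$. *Michigan Math. J.* 11, 1964.

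[11] D. Bernstein, C. Van Loan. Rational matrix functions and rank-1 updates. *SIAM J. Matrix Anal. Appl.* 22, 2000.

[12] B. Beckermann, A. Cortinovis, D. Kressner, M. Schweitzer. Low-rank updates of matrix functions II: Rational Krylov methods. arXiv:2008.11501.

[13] K. Mahler. An inequality for the discriminant of a polynomial. *Michigan Math. J.* 11, 1964.

[14] W. Lück. Approximating $L^2$-invariants by their finite-dimensional analogues. *Geom. Funct. Anal.* 4, 1994.

[15] A. Thom. Sofic groups and diophantine approximation. *Comm. Pure Appl. Math.* 61, 2008.

[16] P. W. Anderson. Infrared catastrophe in Fermi gases with local scattering potentials. *Phys. Rev. Lett.* 18, 1967.

[17] M. Gebert, H. Küttler, P. Müller. Anderson's orthogonality catastrophe. arXiv:1302.6124.

[18] K. Wilson. The renormalization group: Critical phenomena and the Kondo problem. *Rev. Mod. Phys.* 47, 1975.

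[19] M. Mignotte. Some useful bounds. In *Computer Algebra*, Springer, 1982.

[20] A. Abrams, Z. Landau, J. Pommersheim, N. Srivastava. On eigenvalue gaps of integer matrices. arXiv:2212.07032.

## A Summary of notation

| Notation | Definition |
|---|---|
| $n,\ m$ | Number of vertices and edge budget |
| $\Delta,\ \Lambda$ | Bound on the average degree, and $\log(2+\Delta)$ |
| $V$ | Bound on the total variation of the filter |
| $k_*$ | $(V^2mn^2)^{1/3}$ |
| $\kappa_j,\ \mu_j$ | Eigenvalues of $\mathbf K$ and singular values of $\mathbf E_g$ |

## B Proofs

### B.1 Proof of Theorem 1

**Lemma 1.** *If $R$ is a real rational function of degree at most $h$ without real poles, then $R(\mathbf S)-R(\mathbf S_p)$ has rank at most $4mh$. For every real $\theta$, the matrix $1_{\{\theta\}}(\mathbf S)-1_{\{\theta\}}(\mathbf S_p)$ has rank at most $8m$.*

*Proof.* The matrix $\mathbf S-\mathbf S_p$ is supported on the rows and columns of at most $2m$ vertices, so its rank is at most $4m$. Write $R=P/Q$ in lowest terms, and expand
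$$P(x)Q(y)-Q(x)P(y)=(x-y)\sum_{i=0}^{h-1}x^iB_i(y).$$
Then
$$Q(\mathbf S)\big(R(\mathbf S)-R(\mathbf S_p)\big)Q(\mathbf S_p)=\sum_{i=0}^{h-1}\mathbf S^i(\mathbf S-\mathbf S_p)B_i(\mathbf S_p),$$
which proves the first claim (compare [11]).

The $\theta$-eigenspaces of $\mathbf S$ and $\mathbf S_p$ have the same intersection with $\ker(\mathbf S-\mathbf S_p)$. This intersection has codimension at most $4m$ in each, which proves the second claim. ∎

Let $\lambda_1,\dots,\lambda_{2n}$ list the eigenvalues of both matrices, with multiplicity.

**Lemma 2.** *Let $u>0$. At most $2n\sqrt{\Lambda/u}$ indices satisfy $|\lambda_i|>e^u$. At most $12n^2\Lambda/u$ ordered pairs satisfy $0<|\lambda_i-\lambda_j|\le2e^{-u}$.*

*Proof.* Put $N=2n$ and $\bar\lambda_i=\max(1,|\lambda_i|)$. The $\lambda_i$ are the roots of an integer polynomial $f$ whose leading coefficient $a\ge1$ satisfies
$$a\prod_i\bar\lambda_i\le(1+\Delta)^N\le e^{N\Lambda}. \tag{3}$$
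In each case this follows from the AM–GM inequality:

- For adjacency matrices, $a=1$, $\bar\lambda_i\le1+\lambda_i^2$ and $\sum\lambda_i^2\le N\Delta$.
- For Laplacians, $a=1$, $\bar\lambda_i\le1+\lambda_i$ and $\sum\lambda_i\le N\Delta$.
- In the normalized case, multiply the two polynomials $\det(x(\mathbf D+\mathbf I)-\mathbf A-\mathbf I)$. Then $\bar\lambda_i=1$, and $a$ is the product of the $N$ numbers $1+\deg v$.

By (3), at most $N\min(1,\Lambda/u)\le N\sqrt{\Lambda/u}$ roots exceed $e^u$ in modulus.

Next, write $f$ as an integer times a product of primitive irreducible integer polynomials $f_\alpha$, with repetition. Let $f_\alpha$ have degree $n_\alpha$ and leading coefficient $a_\alpha>0$. For every ordered pair $(\alpha,\beta)$,
$$a_\alpha^{n_\beta}a_\beta^{n_\alpha}\prod_{f_\alpha(x)=f_\beta(y)=0,\ x\ne y}|x-y|\ge1.$$
Indeed, if $f_\alpha\ne f_\beta$, the left side is the modulus of a nonzero integer resultant. Otherwise it is at least the modulus of a nonzero integer discriminant.

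Multiply these inequalities. We always have $|\lambda_i-\lambda_j|\le2\bar\lambda_i\bar\lambda_j$, and each of the $Z$ close pairs gains a further factor $e^{-u}$. Hence
$$1\le a^{2N}\prod_{\lambda_i\ne\lambda_j}|\lambda_i-\lambda_j|\le2^{N^2}e^{2N^2\Lambda}e^{-uZ}.$$
Thus $uZ\le3N^2\Lambda$. ∎

**Lemma 3.** *Let $\chi$ be a $\{0,1\}$-valued step function with $q\ge1$ jumps, none at an eigenvalue. Put $k=(q^2mn^2\Lambda)^{1/3}$. Then $\|\mathbf E_\chi\|_*\le450k$.*

*Proof.* Fix integers $u,v\ge1$. Call $x$ *good* if $|x|\le e^u$ and its distance from every jump exceeds $e^{-u}$.

*Approximation at good points.* Let $t_1<t_2<\cdots$ be the jumps in $[-e^u,e^u]$. Put $y(x)=\pm\prod_i(x-t_i)^{(-1)^i}$, with the sign chosen so that $\chi=1_{\{y>0\}}$ at good points.

Let $x$ be good. The numbers $\log|x-t_i|$ lie in $[-2u,2u]$, and they are monotone in $i$ on each side of $x$. An alternating sum of such a monotone sequence has modulus at most $4u$. Hence $e^{-8u}\le|y(x)|\le e^{8u}$.

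Following Newman [10], set
$$\pi(y)=\prod_{|j|\le8u}\frac{e^j-y}{e^j+y},\qquad r(y)=\frac1{1+\pi(y)^{2v}},\qquad R(x)=r(y(x)).$$
The function $R$ has degree at most $34quv$. It takes values in $[0,1]$, so it has no real poles. For $y\in[e^{-8u},e^{8u}]$, every factor of $\pi$ has modulus at most $1$, and one has modulus at most $\tanh(1/4)<1/e$. Since $r(-y)=1-r(y)$, we obtain $|\chi-R|\le e^{-2v}$ at all good points.

*The other eigenvalues.* Assign each eigenvalue within $e^{-u}$ of a jump to one such jump, keeping equal eigenvalues together. This gives at most $q$ clusters. In cluster $i$, let $\theta_i$ be a most frequent value, and let $n_i$ count the members different from $\theta_i$. Every member of the cluster differs from at least $n_i$ others. Lemma 2 therefore gives $\sum n_i^2\le12n^2\Lambda/u$, and so $\sum n_i\le4n\sqrt{q\Lambda/u}$.

Including the large eigenvalues, we can write, on the two spectra,
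$$\chi=R+\sum_ic_i1_{\{\theta_i\}}+\chi_1+\chi_2.$$
Here $\chi_1$ is nonzero at no more than $6n\sqrt{q\Lambda/u}$ of the $\lambda_j$, and $|\chi_2|\le e^{-2v}$. By Lemma 1, $\mathbf E_\chi$ is within $2e^{-2v}$, in spectral norm, of a matrix of rank at most
$$144\,mquv+6n\sqrt{q\Lambda/u}.$$

*Choice of scale.* Take $u=\lceil(n^2\Lambda/(m^2v^2q))^{1/3}\rceil$. The rank is then at most $144mqv+150v^{1/3}k$. It is also at most $n$, and $\min(n,mqv)\le v^{1/3}k$. So it is at most $300v^{1/3}k$.

Consequently, all singular values of $\mathbf E_\chi$ with index above $300v^{1/3}k$ are at most $2e^{-2v}$. None exceeds $1$, so
$$\|\mathbf E_\chi\|_*\le300k\Big(1+2\sum_{v\ge1}(v+1)^{1/3}e^{-2v}\Big)\le450k.\qquad∎$$

*Proof of Theorem 1.* For $y\in[0,1]$, let $\chi_y$ agree with $1_{\{g>y\}}$ at all the $\lambda_j$ and jump only at midpoints between consecutive distinct eigenvalues. Let $q_y$ be its number of jumps. Then $\mathbf E_g=\int_0^1\mathbf E_{\chi_y}\,dy$ and $\int_0^1q_y\,dy\le V$. Jensen's inequality gives $\int_0^1q_y^{2/3}dy\le V^{2/3}$, so Lemma 3 yields (1).

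The first inequality in (2) is von Neumann's trace inequality. For the second, put $j_0=\lceil\Lambda^{1/3}k_*\rceil$. The terms with $j\le j_0$ sum to at most $\|\mathbf K\|_{(j_0)}$. The remaining terms, if any, sum to at most $\kappa_{j_0}\|\mathbf E_g\|_*\le450j_0\kappa_{j_0}\le450\|\mathbf K\|_{(j_0)}$. ∎

### B.2 Proof of Proposition 1

We identify symmetric matrices with weighted graphs. The *Green function* of $\mathbf Y$ at a vertex is the corresponding diagonal entry of $(\mathbf Y-z)^{-1}$. We use two standard facts.

- If a branch with Green function $f$ is attached to a vertex by a unit edge, eliminating it by a Schur complement subtracts $f$ from that vertex's diagonal entry.
- For a real vector $\mathbf v$, the function $f(z)=\mathbf v^T(\mathbf Y-z)^{-1}\mathbf v$ is nondecreasing between eigenvalues. At such real points, $|f(x+\mathrm iw)-f(x)|\le|w|f'(x)$.

The first lemma isolates the cascade.

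**Lemma 4.** *Let $\mathbf P$ be the adjacency matrix of the path on $1,\dots,k$, and let $\gamma=\pm1$. Suppose that $\mathbf Y=\mathbf P+\gamma\mathbf e_k\mathbf e_k^T-\operatorname{diag}(\zeta)$ is invertible, where $\zeta\in\mathbb C^k$. If $|\zeta_l|\ge98$ for all $l<j$ and $\sum_{l\ge j}|\zeta_l|\le0.011$, then*
$$|(\mathbf Y^{-1})_{jj}-\tau|\le0.05,\qquad\text{where }\tau=(-1)^{k-j}\gamma.$$

*Proof.* Put $x_k=1$, $x_{k+1}=\gamma$, and $x_{l-1}=\zeta_lx_l-x_{l+1}$ for $j<l\le k$. For $l<j$, put $x_l=c_lx_{l+1}$, where $c_0=0$ and $c_l=1/(\zeta_l-c_{l-1})$. By induction, $|c_l|\le1/97$. The vector $\mathbf Y(x_1,\dots,x_k)^T$ vanishes outside coordinate $j$, where it equals $(c_{j-1}-\zeta_j)x_j+x_{j+1}$.

In the maximum norm, the map $(x_l,x_{l+1})\mapsto(x_{l-1},x_l)$ is an isometry plus a map of norm $|\zeta_l|$. The isometries alone would produce a pair of signs with ratio $\tau$. The true pair $(x_j,x_{j+1})$ is within $e^{0.011}-1$ of it, so $|x_{j+1}/x_j-\tau|\le0.023$. Therefore
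$$1/(\mathbf Y^{-1})_{jj}=c_{j-1}-\zeta_j+x_{j+1}/x_j$$
is within $0.045$ of $\tau$, and the claim follows. ∎

Now put $b=sq$, $k=sb$ and $\delta=10^{-b}$. All implied constants below are absolute. Both $q\delta$ and $k\delta$ are at most $b^2\delta$, so they are as small as we wish once $s_0$ is large.

**Step 1: Skeletons and their expansions.** A *ring* is the matrix $12\mathbf I-\mathbf A(C_{2q+2})$, where $C_{2q+2}$ is a cycle. Let $G_e(z)$ be its resolvent entry between vertices at distance $e$. For $x\in[-1,1]$, the ring minus $x$ has spectrum in $[9,15]$, and the Neumann series shows that $G_e(x)>0$. We have $(12-x)G_{q+1}=2G_q$, and $(12-x)G_e=G_{e-1}+G_{e+1}$ for $1\le e\le q$. The spectral bound and backward induction give
$$\tfrac1{15}\le G_0(x)\le\tfrac19,\qquad 10\le\frac{G_{e-1}(x)}{G_e(x)}\le13\quad(1\le e\le q). \tag{4}$$

A *tail* is a path on $3q-1$ vertices. Let $U(z)$ be its Green function at its first vertex.

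A *skeleton* is a graph with integer weights, together with a matching of *weak edges*, each with a label in $\{0,\dots,q\}$. To form its *expansion*, delete the weak edges. Then join each skeleton vertex by unit edges to the first vertex of its own tail and to one vertex of a ring. The two ends of a weak edge with label $e$ share a ring and are attached to it at distance $e$. All other rings are private.

Eliminating the tails and rings from the expansion minus $z$ leaves
$$\mathbf Y(z)-\phi(z)\mathbf I,\qquad\phi(z)=z+G_0(z)+U(z). \tag{5}$$
Here $\mathbf Y(z)$ is the matrix of the skeleton, with weight $-G_e(z)$ on each weak edge of label $e$.

The function $U$ has the $q+1$ poles $2\cos(\pi i/3q)$, $q\le i\le2q$, in $[-1,1]$. Between consecutive poles, $\phi$ increases from $-\infty$ to $\infty$. This gives $q$ disjoint intervals on which $|\phi|<1$, which we call *windows*. We claim that
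$$\phi'\le92q\quad\text{on every window.} \tag{6}$$
On a window, $|U|\le3$. Let $y$ be the first column of the resolvent of the tail at $x$, and put $y_0=-1$. Then $y_1=U$ and $y_{i-1}+y_{i+1}=xy_i$. This recurrence conserves $y_i^2+y_{i+1}^2-xy_iy_{i+1}$. As $|x|\le1$, it follows that $y_i^2\le30$. Thus $U'=\sum_{i\ge1}y_i^2\le90q$. Together with $G_0'\le1/81$, this proves (6).

**Step 2: Attenuators.** An *attenuator* is a skeleton path whose edges alternate between weight $2$ and weak edges, starting and ending with weight $2$. For $x\in[-1,1]$, its matrix $\mathbf T(x)$ has no eigenvalue in $(-1.8,1.8)$. The path is bipartite, so $\mathbf T(x)^{-1}$ has zero diagonal. By Cramer's rule, the entry $\beta(x)$ of $\mathbf T(x)^{-1}$ between the two ends satisfies
$$|\beta(x)|=\tfrac12\prod_i\tfrac12G_{e_i}(x),$$
where the $e_i$ are the labels.

For $1\le r\le b$, let $T_r$ have $2s$ weak edges whose labels sum to $b+r$. Choose the labels so that $T_{r+1}$ arises from $T_r$ by raising one label by one. Write $\beta_r$ for the entry $\beta$ of $T_r$. By (4),
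$$\delta^6\le\tfrac12\,30^{-2s}13^{-2b}\le|\beta_r|\le\delta,\qquad|\beta_{r+1}|\le|\beta_r|/10. \tag{7}$$
Let $T_*$ have $14s$ weak edges, all with label $q$. Then $0<2|\beta_*|\le\delta^{14}$.

**Step 3: The core.** Take a path $a_0,a_1,\dots,a_s$ with unit edges. Attach a leaf to each of $a_1,\dots,a_s$ by an edge of weight $3$. Join $a_0$ by unit edges to both ends of $T_*$. The *core* $\mathbf H$ is the expansion of this skeleton.

**Lemma 5.** *Each window contains a simple eigenvalue $t$ of $\mathbf H$ with $0<|\phi(t)|\le\delta^{14}$. It is at distance at least $1/(100q)$ from the other eigenvalues, and its unit eigenvector satisfies*
$$0<|\psi(a_i)|\le\delta^{14}|\psi(a_{i-1})|\qquad(1\le i\le s).$$

*Proof.* Deleting $a_0$ from the skeleton leaves $T_*$ and a comb with matrix $\begin{pmatrix}\mathbf P&3\mathbf I\\3\mathbf I&0\end{pmatrix}$, where $\mathbf P$ is now the path on $s$ vertices. The comb has no eigenvalue in $(-1,1)$, and the upper left block of its inverse is zero. By (5), the matrix obtained from $\mathbf H$ by deleting $a_0$ has no eigenvalue in the window.

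The Schur complement of $\mathbf H-x$ onto $a_0$ is $-\phi(x)-\Sigma(x)$. Here $\Sigma$, the contribution of the expanded comb and attenuator, is continuous and nondecreasing on the window. So the window contains at most one eigenvalue. Such an eigenvalue is simple, and its eigenvector has $\psi(a_0)\ne0$.

Let $\theta$ be the zero of $\phi$ in the window. Then $\Sigma(\theta)=2\beta_*(\theta)\ne0$. By monotonicity, $\phi+\Sigma$ has a zero $t\ne\theta$ between $\theta$ and the point where $\phi=-\Sigma(\theta)$. Hence $0<|\phi(t)|\le\delta^{14}$. By (6), $t$ is at least $1/(100q)$ from both ends of the window.

Eliminating the leaves from the eigenvector equation gives
$$\psi(a_{i-1})+\psi(a_{i+1})=\big(\phi(t)-9/\phi(t)\big)\psi(a_i),\qquad\psi(a_{s+1}):=0.$$
Thus $\psi(a_s)\ne0$, since otherwise $\psi(a_0)=0$. Backward induction now gives $|\psi(a_{i-1})|\ge(9\delta^{-14}-2)|\psi(a_i)|$. ∎

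**Step 4: The matrices.** Take a *backbone* path on $1,\dots,k$ with unit edges and diagonal entry $\gamma=\pm1$ at vertex $k$. Write $j=(i-1)b+r$, with $1\le i\le s$ and $1\le r\le b$. Join backbone vertex $j$ to one end of a new copy of $T_r$. Join the other end to the vertex $a_i$ of a new copy of the core skeleton, and call this vertex its *port*. Both new edges have weight one.

Let $\mathbf M_\gamma$ be the expansion. The skeleton has at most $40sk$ vertices, and expansion multiplies this by at most $7q$. So the order is at most $280s^3q^2$. The absolute row sums are at most $16$.

Let $\chi$ jump at the $q$ eigenvalues from Lemma 5. The corresponding eigenvectors in the $k$ cores, extended by zero, are $qk=s^2q^2$ orthonormal vectors.

**Step 5: Every vector changes sides.** Fix one eigenpair $(t,\psi)$ from Lemma 5. For $l=(i-1)b+r$, put
$$\rho_l=\beta_r(t)^2\in[\delta^{12},\delta^2],\qquad w_l=\rho_l\,\psi(a_i)^2.$$
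By (7) and Lemma 5, we have $0<w_l\le\delta^{28}$ and $w_{l+1}\le w_l/100$. When $i$ increases, this ratio is at most $\delta^{-10}\delta^{28}$.

Fix $j$. Let $\psi_j$ be the copy of $\psi$ in core $j$, and evaluate all Green functions at $z=t+\mathrm iw_j$. Since $z$ is not real, all the resolvents below exist.

By (6), $\phi(z)=O(\delta^{14})$. The resolvent identity gives $G_e(z)-G_e(t)=O(\delta^{28})$. So, for attenuator $l$, the inverse of (5) is within $O(\delta^{14})$ of $\mathbf T(t)^{-1}$ in norm. Its diagonal entries at the two ends are $\alpha,\alpha'=O(\delta\rho_l)$, and its entry between the ends satisfies $\beta^2=\rho_l(1+O(\delta))$.

Suppose a branch with Green function $f$ is attached at one end. By the Sherman–Morrison formula, the Green function at the other end is
$$\alpha+\frac{\beta^2f}{1-\alpha'f}=O(\delta\rho_l)+\frac{(1+O(\delta))\,\rho_lf}{1+O(\delta)\,\rho_lf}. \tag{8}$$

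By Lemma 5, core $l$ has Green function $f=\psi(a_i)^2/(t-z)+\eta_l$ at its port, where $|\eta_l|\le100q$. Hence $\rho_lf=\mathrm iw_l/w_j+O(\delta)$. Let $f_l$ be the Green function of core $l$ together with its attenuator, at the end next to the backbone. By (8),
$$|f_l|\ge99\quad(l<j),\qquad|f_l|\le100^{j-l}+O(\delta)\quad(l>j).$$

Remove core $j$ and its attenuator, and eliminate everything except the backbone. This leaves the matrix of Lemma 4, with $\zeta_j=\phi(z)$ and $\zeta_l=\phi(z)+f_l$ for $l\ne j$. The hypotheses hold because $\sum_{l\ge j}|\zeta_l|\le1/99+O(k\delta)$. So the Green function $B$ at backbone vertex $j$ is within $0.05$ of $\tau=(-1)^{k-j}\gamma$.

Restore attenuator $j$. By (8), the Green function at its free end is $\omega=\rho_j(B+O(\delta))$. Finally restore core $j$, and let $a$ be its port. The Sherman–Morrison formula gives
$$\psi_j^T(\mathbf M_\gamma-z)^{-1}\psi_j=\psi^T(\mathbf H-z-\omega\mathbf e_a\mathbf e_a^T)^{-1}\psi=\Big(t-z-\frac{\psi(a)^2\omega}{1-\omega\eta_j}\Big)^{-1}.$$
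Since $\omega\eta_j=O(\delta)$, we obtain
$$w_j\,\psi_j^T(\mathbf M_\gamma-z)^{-1}\psi_j=-\frac1{\mathrm i+\tau+\epsilon},\qquad|\epsilon|\le0.06. \tag{9}$$

Let $\nu$ be the spectral probability measure of $\mathbf M_\gamma$ at $\psi_j$, and put $\xi=-\tau(\lambda-t)/w_j$. The real part of (9) is within $0.032$ of $-\tau/2$. Therefore
$$\int\frac{2\xi}{1+\xi^2}\,d\nu(\lambda)\ge0.93.$$
The integrand is at most $1$ everywhere, and at most $0.02$ outside $0<\xi<100$. So $\nu(0<\xi<100)\ge0.9$.

Changing $\gamma$ changes the sign of $\tau$, which moves this interval to the other side of $t$. Since $100w_j<1/(100q)$, the function $\chi$ equals $0$ on one of the two intervals and $1$ on the other. Hence
$$|\psi_j^T(\chi(\mathbf M_+)-\chi(\mathbf M_-))\psi_j|\ge0.8.$$
This proves Proposition 1. ∎

*Verification of Remark 4.* Take $t=0$ and $z=\mathrm iw_j$. Lemma 4 applies with $\zeta_j=z$ and $\zeta_l=z+\mathrm iw_l/w_j$ for $l\ne j$. The Green function at leaf $j$ is $1/(-z-w_jB)$. So (9), and the argument after it, apply to the indicator vector of each leaf.

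### B.3 Proof of Theorem 2

**From integer matrices to regular graphs.** Let $\mathbf M$ be one of the matrices of Proposition 1, and let $N$ be its order. Write $\mathbf M=\mathbf M'-\mathbf M''$, using its entrywise positive and negative parts. Let $\mathbf F$ be diagonal, with $\mathbf F_{uu}=16-\sum_v|\mathbf M_{uv}|$. The symmetric matrix
$$\begin{pmatrix}2\mathbf M'+\mathbf F&2\mathbf M''+\mathbf F\\2\mathbf M''+\mathbf F&2\mathbf M'+\mathbf F\end{pmatrix}$$
has nonnegative integer entries and row sums $32$.

Replace each entry $a$ by the adjacency matrix of a fixed $a$-regular simple graph on $34$ vertices. Such graphs exist because $K_{34}$ decomposes into perfect matchings. The result is the adjacency matrix $\mathbf A$ of a simple $32$-regular graph on $68N$ vertices. The isometry $\iota x=(x,-x)\otimes\mathbf 1/\sqrt{68}$ satisfies $\mathbf A\iota=2\iota\mathbf M$.

On $32$-regular graphs, each shift operator is a fixed invertible affine function of $\mathbf A$. So there is a step function $g$ with $q$ jumps such that $g(\mathbf S_\pm)\iota=\iota\chi(\mathbf M_\pm)$.

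The two graphs differ only within a set of $68$ vertices. We can pass from one to the other by at most $F_0=\binom{68}2$ edge flips. Performing the deletions first keeps all degrees at most $32$.

**Choice of parameters.** Put $C_0=68\cdot280$ and $n_0=C_0s_0^3$. Set
$$q=\Big\lfloor\min\big(V,\sqrt{n/n_0}\big)\Big\rfloor,\quad m'=\min\Big(m,\Big\lfloor\frac n{n_0q^2}\Big\rfloor\Big),\quad s=\Big\lfloor\Big(\frac n{C_0m'q^2}\Big)^{1/3}\Big\rfloor.$$
Then $s\ge s_0$ and $m'q^2\ge\frac14\min(mV^2,n/n_0)$. Take $m'$ disjoint copies of the construction, and add isolated vertices to reach $n$ vertices. The vectors $\iota\psi$ in these copies form the orthonormal columns of a matrix $\mathbf\Psi$. Their number is
$$Q=m's^2q^2\ge c_1\min(n,k_*),$$
where $c_1>0$ is absolute.

Perform each flip in all copies at once. This takes at most $F_0$ steps of $m'\le m$ flips each. In total, it changes $g(\mathbf S)\mathbf\Psi$ by at least $0.8\sqrt Q$ in Frobenius norm. By the triangle inequality and Ky Fan's maximum principle, some step satisfies
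$$\sum_{j\le Q}\mu_j^2\ge\|\mathbf E_g\mathbf\Psi\|_F^2\ge c_2Q,\qquad c_2=(0.8/F_0)^2.$$
This proves the first claim.

For the second, let $\mathbf K$ have eigenvalue $\kappa_j$ on the $j$-th right singular vector of $\mathbf E_g$. Chebyshev's sum inequality gives
$$\langle\mathbf K,\mathbf E_g^T\mathbf E_g\rangle\ge\sum_{j\le Q}\mu_j^2\kappa_j\ge c_2\|\mathbf K\|_{(Q)}\ge\frac{c_2}{\lceil1/c_1\rceil}\|\mathbf K\|_{(k_*)}.\qquad∎$$

### B.4 Proof of Theorem 3

**(a)** Let $\Gamma_l=\prod_{i\le l}C_\sigma\|\mathbf\Theta^{(i)}\|$, with $\Gamma_0=1$. We may assume that $\Gamma>0$ and, by continuity, that $\mathbf K$ is invertible. Since $\|g(\mathbf S_p)\|\le1$,
$$\|X^{(l)}-X_p^{(l)}\|_F\le C_\sigma\|\mathbf\Theta^{(l)}\|\Big(\|\mathbf E_gX^{(l-1)}\|_F+\|X^{(l-1)}-X_p^{(l-1)}\|_F\Big).$$
Iterating gives
$$\|X^{(L)}-X_p^{(L)}\|_F\le\sum_{l=0}^{L-1}\frac\Gamma{\Gamma_l}\|\mathbf E_gX^{(l)}\|_F. \tag{10}$$

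The map $X^{(0)}\mapsto X^{(l)}$ is odd and $\Gamma_l$-Lipschitz. So $X^{(l)}$ has mean zero, and the Jacobian $\mathbf J$ of this map has norm at most $\Gamma_l$ almost everywhere.

The Gaussian Poincaré inequality states that $\operatorname{Var}f(Z)\le\mathbb E\|\nabla f(Z)\|^2$ for Lipschitz $f$ and standard Gaussian $Z$. Apply it to each entry of $\mathbf E_gX^{(l)}$, and then apply von Neumann's trace inequality:
$$\mathbb E\|\mathbf E_gX^{(l)}\|_F^2\le\mathbb E\big\|(\mathbf I_{d_l}\otimes\mathbf E_g)\,\mathbf J\,(\mathbf I_{d_0}\otimes\mathbf K^{1/2})\big\|_F^2\le\Gamma_l^2\sum_j\mu_{\lceil j/d_l\rceil}^2\,\kappa_{\lceil j/d_0\rceil}.$$
Terms with an index above $n$ are zero. Both sequences are nonincreasing and $d_0,d_l\le\bar d$, so the last sum is at most $\bar d\sum_j\mu_j^2\kappa_j$. Minkowski's inequality in (10), followed by (2), proves (a).

**(b)** Let $Z$ be a standard Gaussian variable. There is $\theta_1>0$ with $a:=\mathbb E\sigma(\theta_1Z)\ne0$. Otherwise, $\int_0^\infty(\sigma(x)+\sigma(-x))e^{-yx^2}dx$ would vanish for all $y>0$, and uniqueness of the Laplace transform would make $\sigma$ odd. Since $\sigma$ is not identically zero, there is also $\theta_2$ with $\sigma(-\theta_2a)\ne0$. Use $\theta_1$ and $\theta_2$ as the weights.

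Put $Y=\sigma(\theta_1X)$ and $\mathbf\Pi=\mathbf 1\mathbf 1^T/n$. On the path, the output is $\sigma(\theta_2Y)$. On the cycle, the filter is $\mathbf I-\mathbf\Pi$. We have $\mathbb E\|\mathbf\Pi X\|^2=1$ and $\mathbb E\|\mathbf\Pi Y-a\mathbf 1\|^2=\operatorname{Var}Y_1$. By Lipschitz continuity,
$$\mathbb E\big\|X^{(2)}-\sigma\big(\theta_2(Y-a\mathbf 1)\big)\big\|^2=O(1)$$
as $n\to\infty$. The limit in the theorem therefore equals
$$\mathbb E\big|\sigma(\theta_2(Y_1-a))-\sigma(\theta_2Y_1)\big|^2.$$
The integrand is continuous in $X_1$, and at $X_1=0$ it equals $\sigma(-\theta_2a)^2>0$. So the limit is positive. ∎
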